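# CERTIFYING THE WASSERSTEIN METRIC WITHOUT A SPECTRAL GAP: MIXTURES, SAMPLES, AND A CUBIC LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent residual certificate encloses the true Wasserstein pullback metric of a generator between two computable matrices. It requires the output density and a global Poincaré constant, which can be exponentially large for a multimodal law. We first extend that certificate to mixtures of $N$ Poincaré components. The extension has explicit constants independent of the dimension, weights, and overlaps, and it recovers the earlier theorem at $N=1$. We then remove the density oracle for generators with Gaussian output noise. If the noiseless outputs are covered by $N$ balls at the noise scale and the parameter derivative is bounded, $n$ samples of the generator and its derivative enclose the whole metric to accuracy $\widetilde O(N/\sqrt n+N^3/n)$, in every ambient dimension. Finally, we show that in dimension at least two no procedure can improve either term by more than logarithmic factors.

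## 1 INTRODUCTION

A Wasserstein natural-gradient step needs the matrix $G$ that measures how fast the law of a generator moves with its parameters (Chen & Li, 2020). Its entries are energies of weighted Poisson problems, which can usually be solved only approximately. The main theorem of Anonymous (2026, Theorem 3.1) turns trial solutions into the enclosure
$$L\preceq G\preceq L+C_{\rm P}R. \tag{1.1}$$
Here $L$ is a variational lower matrix, $R$ is the Gram matrix of the residuals, and $C_{\rm P}$ is a Poincaré constant of the output law. A tight enclosure certifies the kernel of $G$ and the accuracy of the step.

Two inputs restrict (1.1). The first is $C_{\rm P}$. For the equal mixture of unit Gaussians at $\pm\rho e_1$, with $\rho\ge1$, the function $\max(-1,\min(x_1,1))$ shows that $C_{\rm P}\ge ce^{(\rho-1)^2/2}$. Two separated modes therefore force an exponentially small residual tolerance. The second input is the density, which enters the residual and which an implicit generator does not supply.

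We ask whether the global constant is needed, whether samples can replace the density, and how many samples that takes.

Our first result, Theorem 3.1, replaces $C_{\rm P}$ by the Poincaré constants of the components of any mixture decomposition. In the example above these equal one, whatever the separation. Our second result, Theorem 4.2, certifies $G$ from samples of a Gaussian-noise generator, with no assumption on a spectral gap or on the regularity of the potentials. Our third result, Theorem 5.1, is a matching lower bound. The last two identify the number of samples needed for a small accuracy $\varepsilon$ as
$$\widetilde\Theta\left(\frac{N^3}{\varepsilon}+\frac{N^2}{\varepsilon^2}\right), \tag{1.2}$$
where $N$ is the covering number of the noiseless outputs at the noise scale and the tilde hides logarithms. For outputs in a unit ball of fixed dimension $d_0\ge2$ and noise level $\sigma$, the leading dependence on the noise is $\sigma^{-3d_0}$.

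The upper bounds rest on one observation. A residual may have to drive current through a region of very low density, at an enormous cost in energy. The current through any level set of the potential is nevertheless at most the current injected. A bounded generator velocity is sensitive only to the current.

## 2 THE TRUE PULLBACK AND ITS RESIDUAL

Let $\mu=p\,dx$ be a probability measure with a positive continuous density. The domain is $\mathbb R^d$, a flat torus, or a bounded domain with zero-flux conditions. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2(\mu)$ product and norm, and set
$$\mathcal V_\mu=\{\psi\in H^1_{\rm loc}:\nabla\psi\in L^2(\mu)\}.$$

Let $M\in L^2(\mu;\mathbb R^{d\times P})$ represent the parameter derivatives of the law, so that $\partial_ap=-\operatorname{div}(pMa)$ for $a\in\mathbb R^P$. For a generator, $M(x)$ is the conditional mean of its parameter derivative given the output $x$. The potential $\phi_a\in\mathcal V_\mu$ and the metric $G$ are defined by
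$$\langle\nabla\phi_a,\nabla\psi\rangle=\langle Ma,\nabla\psi\rangle\quad(\psi\in\mathcal V_\mu), \tag{2.1}$$
$$a^TGa=\|\nabla\phi_a\|^2=\max_{\psi\in\mathcal V_\mu}\big\{2\langle Ma,\nabla\psi\rangle-\|\nabla\psi\|^2\big\}. \tag{2.2}$$

Take trial potentials $\widetilde\phi\in\mathcal V_\mu^P$ and put $\widetilde\phi_a=a\cdot\widetilde\phi$. As in (1.1), assume they have a residual $r\in L^2(\mu;\mathbb R^P)$, meaning that $r_a=a\cdot r$ satisfies
$$\langle Ma-\nabla\widetilde\phi_a,\nabla\psi\rangle=\int r_a\psi\,d\mu\quad(\psi\in\mathcal V_\mu). \tag{2.3}$$
In particular $r$ has mean zero. Define
$$a^TLa=2\langle Ma,\nabla\widetilde\phi_a\rangle-\|\nabla\widetilde\phi_a\|^2,\qquad R=\int rr^T\,d\mu.$$
Completing the square gives
$$a^T(G-L)a=\|\nabla(\phi_a-\widetilde\phi_a)\|^2. \tag{2.4}$$
For a positive-semidefinite matrix $S$ we write $\|a\|_S^2=a^TSa$.

## 3 A RESIDUAL CERTIFICATE FOR MIXTURES

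Suppose that $\mu$ is a mixture of probability measures $\mu_i$ with positive weights, and that
$$\mu=\sum_{i=1}^N\pi_i\mu_i,\qquad \operatorname{Var}_{\mu_i}\psi\le C_i\int|\nabla\psi|^2d\mu_i\quad(\psi\in\mathcal V_\mu). \tag{3.1}$$
Put $H=\sum_i\sqrt{C_i}$ and $\bar r_i=\int r\,d\mu_i$. The certificate uses three matrices:
$$R_{\rm in}=\sum_i\pi_iC_i\operatorname{Cov}_{\mu_i}(r),\qquad R_{\rm out}=\sum_i\pi_i\bar r_i\bar r_i^T,\qquad K=\sum_i\pi_i\bar r_i\Big(\int\widetilde\phi\,d\mu_i\Big)^T.$$

Split the velocity as $M=M'+M''$, with
$$|M'(x)a|\le\|a\|_S,\qquad \|M''a\|\le\|a\|_{S_0}. \tag{3.2}$$
Truncation always provides such a split. If the generator derivative $W$ satisfies $W^TW\preceq S$ almost surely, one can take $S_0=0$.

**Theorem 3.1 (Gap-free residual certificate).** *For every integer $q\ge0$ and every $a$,*
$$0\le a^T(G-L)a\le a^T(R_{\rm in}-2K)a+6(q+1)H\|a\|_S\sum_i\pi_i|a\cdot\bar r_i|+\big(2^{-q}\|a\|_S+\|a\|_{S_0}\big)^2. \tag{3.3}$$
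*Consequently $L\preceq G\preceq L+E_q$, where, for any matrix $\Pi$ with $R\Pi=R$,*
$$E_q=\Pi^T\Big[R_{\rm in}-K-K^T+9(q+1)^24^qH^2R_{\rm out}+3\cdot4^{-q}S+2S_0\Big]\Pi. \tag{3.4}$$
*The choice $\Pi=R^\dagger R$ gives $\ker E_q=\ker R$.*

*If $L\succeq0$ and $E_q\preceq\eta L$, then $\ker L=\ker G$. Moreover, for $g\in\operatorname{ran}G$, the velocities $v=-\nabla\phi_{G^\dagger g}$ and $v_L=-\nabla\phi_{L^\dagger g}$ satisfy*
$$\|v_L-v\|\le\eta\|v\|,\qquad g^TG^\dagger g\le g^TL^\dagger g\le(1+\eta)g^TG^\dagger g. \tag{3.5}$$

*Proof mechanism.* The fluctuation of the residual within each component is controlled by $C_i$. What remains is an imbalance between components. We pair the potential of that imbalance with $M$ and use the next lemma. Appendix B proves both statements. □

**Lemma 3.2 (Current bound).** *Assume (3.1). Let $u\in\mathcal V_\mu$ satisfy $|\langle\nabla u,\nabla\psi\rangle|\le F\|\psi\|_\infty$ for all bounded $\psi\in\mathcal V_\mu$. Then, for every integer $q\ge0$,*
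$$\int|\nabla u|\,d\mu\le3(q+1)HF+2^{-q}\|\nabla u\|. \tag{3.6}$$

### 3.1 WHAT THE MIXTURE FORM GAINS

**The earlier theorem is the case $N=1$.** In that case $\bar r_1=0$, so $K=R_{\rm out}=0$ and $R_{\rm in}=C_{\rm P}R$. Take $M'=M\mathbf 1_{\{\|M\|_{\rm op}\le k\}}$ in (3.3). Letting $q\to\infty$ and then $k\to\infty$ gives (1.1), with the same constant.

**Polynomial residual tolerances suffice.** Suppose that $S_0=0$, that $\|r_a\|\le\varrho\|a\|_S$ with $0<H\varrho\le1/2$, and that $\operatorname{Var}_\mu\widetilde\phi_a\le V^2\|a\|_S^2$. Cauchy–Schwarz and the choice $q=\lceil\log_4(1/(H\varrho))\rceil$ in (3.3) give
$$0\preceq G-L\preceq C\Big(V+H\log\frac1{H\varrho}\Big)\varrho\,S$$
with $C$ universal. For any mixture of $N$ unit Gaussians, $H=N$.

**The factor $H$ has the right order.** Let $\mu$ be the uniform law on $[0,N]$ convolved with a unit Gaussian, and take $M=1$ and $\widetilde\phi=0$. The $N$ unit intervals give components with $C_i=4/3$. Here $G-L=1$ and $K=0$, while
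$$R_{\rm in}\le\frac43\int\frac{p'^2}{p}=O(1/N),\qquad \sum_i\pi_i|\bar r_i|\le\int|p'|\le\frac2N.$$
Thus (3.3) with $q=1$ would be false if $H$ were replaced by $o(N)$.

## 4 A CERTIFICATE FROM GENERATOR SAMPLES

Consider $X=T_\theta(Z)+\sigma\xi$, where $\xi\sim\mathcal N(0,I_d)$ is independent of the latent variable $Z$ and $\sigma$ is fixed. At the current parameter, write $T=T_\theta(Z)$ and $W=D_\theta T_\theta(Z)$, so that $M(x)=\mathbb E[W\mid X=x]$. Dividing $T$ and $X$ by $\sigma$ while keeping $W$ leaves (2.2) unchanged. We therefore set $\sigma=1$.

The metric is a function $G(\nu)$ of the law $\nu$ of $(T,W)$. Let $\mathcal C(N,D,S)$ be the class of laws with the following two properties.

- $T$ lies in a union of $N$ balls of radius $1/2$, whose centers $c_i$ have mutual distances at most $D$, where $D\ge1$.
- $W^TW\preceq S$ almost surely, where $P_0=\operatorname{rank}S\ge1$.

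The balls may carry arbitrarily small masses, and their centers need not be known. We write $\gamma_t$ for $\mathcal N(t,I_d)$ and for its density.

**Proposition 4.1 (Local energy of the potentials).** *Let $\nu\in\mathcal C(N,D,S)$ and $t\in\mathbb R^d$. If $\ell\ge1+\log N$ and $\int\gamma_t^2/p\,dx\le e^\ell$, then*
$$\int|\nabla\phi_a|^2d\gamma_t\le CN^2\ell^3\|a\|_S^2, \tag{4.1}$$
*where $C$ is universal.*

For a Gaussian component of weight $\pi_i$, the global energy bound gives only $\|a\|_S^2/\pi_i$. In (4.1) the weight enters through its logarithm. This is what controls the regions that a sample misses.

Let $\widehat\nu$ be the empirical law of $n$ independent copies of $(T,W)$. Its output law is an explicit mixture of $n$ Gaussians.

**Theorem 4.2 (Sampled certificate).** *There is a universal constant $C$ with the following property. For $\nu\in\mathcal C(N,D,S)$ and $\alpha\in(0,1)$, set*
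$$\Lambda=\log\frac{enNDP_0}{\alpha},\qquad \varepsilon_n=C\Big(\Lambda^2\frac N{\sqrt n}+\Lambda^4\frac{N^3}n\Big).$$
*Then, with probability at least $1-\alpha$,*
$$G(\widehat\nu)-\varepsilon_nS\preceq G(\nu)\preceq G(\widehat\nu)+\varepsilon_nS. \tag{4.2}$$

*Proof mechanism.* After a negligible regularization, the error is an empirical average at the true potential plus the energy of the difference between the two potentials. By Proposition 4.1, both potentials have gradients of size $\widetilde O(N)$ near every ball. The average is then $\widetilde O(N/\sqrt n)$, and each of the $N$ balls contributes $\widetilde O(N^2/n)$ to the energy. Appendices C and D give the proofs. □

### 4.1 AN ACCEPTANCE TEST WITHOUT THE DENSITY

Fix a tolerance $\eta\in(0,1]$.

1. Draw $n$ latent variables and evaluate $(T,W)$ at each.
2. Apply Theorem 3.1 to the explicit model $\widehat\nu$, obtaining $L\preceq G(\widehat\nu)\preceq L+E_q$.
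3. Set $L_-=L-\varepsilon_nS$ and $U_+=L+E_q+\varepsilon_nS$. Accept if $L_-\succeq0$ and $U_+\preceq(1+\eta)L_-$.

The event (4.2) does not involve the trial potentials, so they may be fitted on the same sample.

**Corollary 4.3.** *On the event (4.2), acceptance implies $\ker L_-=\ker G$, and (3.5) holds with $L_-$ in place of $L$. On the same event, the test accepts whenever $G\succeq\lambda S$, $E_q\preceq\varepsilon_nS$, and $\varepsilon_n\le\eta\lambda/6$.*

*Proof.* We have $L_-\preceq G\preceq U_+$, so acceptance gives $L_-\preceq G\preceq(1+\eta)L_-$, and Appendix B.3 applies. Under the further conditions, $U_+-L_-\preceq3\varepsilon_nS$. Hence $L_-\succeq G-3\varepsilon_nS\succeq\lambda S/2$, and so $U_+-L_-\preceq\eta L_-$. □

The condition on $\varepsilon_n$ is met with $n=\widetilde O\big(N^3/(\eta\lambda)+N^2/(\eta\lambda)^2\big)$.

## 5 THE CUBIC COST IS NECESSARY

Every law $\nu$ arises from a generator, namely $T+\theta W$ at $\theta=0$. A ball of radius $\rho\ge1$ in $\mathbb R^{d_0}$ is covered by at most $(5\rho)^{d_0}$ balls of radius $1/2$. The next theorem therefore matches Theorem 4.2 up to logarithms.

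**Theorem 5.1 (Minimax lower bound).** *Let $2\le d_0\le d$. There are $c,\rho_0>0$, depending only on $d_0$, such that the following holds for $\rho\ge\rho_0$, $N=\rho^{d_0}$, and $n\ge1$. For every estimator $\widetilde G$ based on $n$ independent copies of $(T,W)$, there is a law $\nu$ with*
$$P=1,\qquad |W|\le1,\qquad T\in\mathbb R^{d_0}\times\{0\},\qquad |T|\le\rho,\qquad \tfrac12\le G(\nu)\le1,$$
*under which*
$$\Pr\left(|\widetilde G-G(\nu)|\ge\frac{c}{(\log\rho)^{8d_0}}\min\Big\{1,\frac N{\sqrt n}+\frac{N^3}n\Big\}\right)\ge\frac14. \tag{5.1}$$

An enclosure that is valid with probability $7/8$ throughout this class must therefore, for some $\nu$, be at least this wide with probability at least $1/8$. Since $G(\nu)\in[1/2,1]$, the obstruction also applies to relative certificates for well-conditioned metrics.

*Proof mechanism.* We suppress logarithms. Mass moves at unit speed along a folded path of length $N$, so the potential differs by order $N$ between neighboring strands. We join these strands by $N$ short rungs, each of mass $1/n$. Conducting rungs let part of the motion circulate, which lowers $G$ by order $N\cdot N^2/n$. Each rung receives so few samples that breaks in it can be hidden. Varying the total mass of the rungs gives the term $N/\sqrt n$. Appendix E gives the construction. □

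## 6 SCOPE, COMPARISON, AND CONCLUSION

The closest result is (1.1). The matrix formulation, the whole-space acceptance test, and the passage from an enclosure to (3.5) come from Anonymous (2026). Scalar residual majorants are classical (Repin, 2008). Equilibrated-flux methods avoid a global constant by constructing a flux that balances the source exactly or on each cell (Prager & Synge, 1947; Ern & Vohralík, 2015). The term $R_{\rm in}$ is the mixture analogue of their local estimate. Theorem 3.1 adds control of an arbitrary imbalance, without constructing a flux between components. Those methods also need the coefficient $p$, which Theorem 4.2 does not.

Global functional inequalities for mixtures are proved by Bardet et al. (2018) and Chen et al. (2021). Their constants necessarily grow exponentially with separation. Koehler et al. (2024) use assumption (3.1) to obtain a higher-order spectral gap and sampling guarantees. Arbel et al. (2020) estimate the Wasserstein natural gradient from samples through (2.2), with rates that assume the potentials are well approximated in a kernel space. We know of no earlier minimax rate for $G$ in terms of the covering number.

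Several proof devices are borrowed. Testing an elliptic equation against truncations of its solution is standard for $L^1$ data (Boccardo & Gallouët, 1989). Lemma 3.2 is modeled on the fact that a unit electrical flow carries at most unit current on each edge (see Doyle & Snell, 1984). The hidden breaks use distributions supported on perfect squares, following the dual polynomial of Špalek (2008), in the bounded-indistinguishability form of Bogdanov et al. (2016).

The results have limits. The gain in Theorem 3.1 requires a moderate velocity bound, which excludes changing the weights of widely separated modes. Theorem 4.2 assumes Gaussian output noise, and its universal constant is not evaluated here. The sampled test accepts only when $\ker G=\ker S$, so other gauge directions must be removed beforehand. We do not optimize the logarithms or bound the running time of the Poisson solves. Within these limits, certifying the metric requires neither a global spectral gap nor the density, and its sample cost is (1.2).

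## A CONVENTIONS AND CITED INPUTS

Constants $c,C>0$ are universal in Appendices A–D and depend only on $d_0$ in Appendix E.

Because $p$ is locally bounded above and below, $\mathcal V_\mu$ modulo constants is a Hilbert space with norm $\|\nabla\psi\|$. It is stable under truncation. Appendix B uses only these two properties, so it also applies to the Dirichlet space of Anonymous (2026). On $\mathbb R^d$, truncating, multiplying by a wide cutoff, and mollifying shows that $C_c^\infty$ is dense in $\mathcal V_\mu$. Hence (2.2) is also a supremum over $C_c^\infty$.

We use four published facts.

**(F1)** A smooth density with $-\nabla^2\log p\succeq\lambda I$, $\lambda>0$, has Poincaré constant at most $1/\lambda$ (Bakry et al., 2014).

**(F2)** If $\psi\in H^1_{\rm loc}$ and $\nabla\psi\in L^1(\gamma_t)$, then $\psi\in L^1(\gamma_t)$ and
$$\int|\psi-\gamma_t\psi|\,d\gamma_t\le\sqrt{\pi/2}\int|\nabla\psi|\,d\gamma_t,$$
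where $\gamma_t\psi$ denotes the mean (Pisier, 1986).

**(F3)** Let $Y_1,\dots,Y_n$ be independent copies of a random linear map $Y$ from $\mathbb R^{P_0}$ to a separable Hilbert space. Suppose that $\|Y\|_{\rm op}\le B$, and that $\mathbb EY^*Y$ and $\mathbb EYY^*$ have norm at most $v$. For $y\ge1$, with probability at least $1-8P_0e^{-y}$,
$$\Big\|\sum_j(Y_j-\mathbb EY)\Big\|_{\rm op}\le C(\sqrt{nvy}+By).$$
This is the intrinsic-dimension Bernstein inequality (Tropp, 2015, Theorem 7.3.1) with variance bounds $n\mathbb EYY^*$ and $nvI$. Their joint intrinsic dimension is at most $2P_0$. Composing with increasing finite-rank projections extends it to a Hilbert target.

**(F4)** The two error probabilities of any test between two laws sum to at least one minus their total variation distance. Also $\mathrm{TV}(\nu^{\otimes n},\nu'^{\otimes n})^2\le n\int(\sqrt{d\nu}-\sqrt{d\nu'})^2$ (Tsybakov, 2009, Chapter 2).

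## B COMPLETE PROOF OF THE RESIDUAL CERTIFICATE

### B.1 THE CURRENT BOUND

For $s<s'$, test with $\psi=\min(\max(u,s),s')-(s+s')/2$. Since $\nabla u=0$ almost everywhere on each level set,
$$\int_{\{s\le u\le s'\}}|\nabla u|^2d\mu\le F(s'-s)/2. \tag{B.1}$$
If $F=0$, then $\nabla u=0$ and we are done. Otherwise fix $i$ and put $A=F/(2\pi_i)$. By (B.1), a band of values of width $y$ carries $\mu_i$-energy at most $Ay$.

Let $f=(u-m_i)_+$, where $m_i$ is a $\mu_i$-median of $u$. The function $\min(f,y)$ vanishes on a set of $\mu_i$-measure at least $1/2$, so its second moment is at most twice its variance. By (3.1),
$$y^2\mu_i(f>y)\le2C_iAy.$$
Thus $\mu_i(f>y)\le y_0/y$, where $y_0=2C_iA$.

Consider the $2q+2$ layers
$$\{0<f\le y_0\},\qquad \{2^ky_0<f\le2^{k+1}y_0\}\quad(0\le k\le2q).$$
On each layer, the product of energy and measure is at most $Ay_0$. By Cauchy–Schwarz, each contributes at most $A\sqrt{2C_i}$ to $\int|\nabla u|\,d\mu_i$. The set above the last layer has measure at most $2^{-2q-1}$.

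Repeat the argument with $(m_i-u)_+$, and apply Cauchy–Schwarz on the union of the two remaining sets. This gives
$$\int|\nabla u|\,d\mu_i\le4(q+1)A\sqrt{2C_i}+2^{-q}\|\nabla u\|_{L^2(\mu_i)}.$$
Multiply by $\pi_i$ and sum. Since $2\sqrt2<3$ and $\sum_i\pi_i\|\nabla u\|_{L^2(\mu_i)}\le\|\nabla u\|$, we obtain (3.6). □

### B.2 THE ENCLOSURE

Fix $a$ and set $e=\phi_a-\widetilde\phi_a$. By (2.1) and (2.3),
$$\langle\nabla e,\nabla\psi\rangle=\sum_i\pi_i\operatorname{Cov}_{\mu_i}(r_a,\psi)+\sum_i\pi_i(a\cdot\bar r_i)\int\psi\,d\mu_i.$$
By (3.1) and Cauchy–Schwarz, the first sum is a functional of norm at most $(a^TR_{\rm in}a)^{1/2}$. Let $e_0$ be its Riesz representative, and put $u=e-e_0$.

Then $u$ represents the second sum. It satisfies the hypothesis of Lemma 3.2 with $F=\sum_i\pi_i|a\cdot\bar r_i|$, and $\langle\nabla u,\nabla\widetilde\phi_a\rangle=a^TKa$. Expanding $\|\nabla(e-u)\|^2$ and using (2.1), we find
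$$\begin{aligned}\|\nabla e\|^2&=\|\nabla e_0\|^2+2\langle\nabla e,\nabla u\rangle-\|\nabla u\|^2\\&\le a^T(R_{\rm in}-2K)a+2\langle Ma,\nabla u\rangle-\|\nabla u\|^2.\end{aligned}$$
By (3.2) and (3.6),
$$\langle Ma,\nabla u\rangle\le3(q+1)HF\|a\|_S+\big(2^{-q}\|a\|_S+\|a\|_{S_0}\big)\|\nabla u\|.$$
Now (2.4) and the inequality $2xy-y^2\le x^2$ give (3.3).

For the matrix form, $F^2\le a^TR_{\rm out}a$ implies
$$6(q+1)HF\|a\|_S\le9(q+1)^24^qH^2\,a^TR_{\rm out}a+4^{-q}\|a\|_S^2.$$
The last square in (3.3) is at most $2\cdot4^{-q}\|a\|_S^2+2\|a\|_{S_0}^2$. This proves the enclosure for $\Pi=I$.

By (2.3) and (2.4), $\ker(G-L)=\ker R$. Hence $G-L=\Pi^T(G-L)\Pi$ whenever $R\Pi=R$, which proves the general case. For $\Pi=R^\dagger R$ we have $\ker R\subseteq\ker E_q\subseteq\ker(G-L)=\ker R$.

### B.3 THE KERNEL AND THE STEP

This last argument is that of Anonymous (2026). If $0\preceq L\preceq G\preceq(1+\eta)L$, the kernels of $L$ and $G$ agree. On their common range, $B=G^{1/2}L^{-1}G^{1/2}$ has spectrum in $[1,1+\eta]$. With $z=G^{-1/2}g$,
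$$\|v\|^2=g^TG^\dagger g=|z|^2,\qquad \|v_L-v\|=|(B-I)z|,\qquad g^TL^\dagger g=z^TBz.$$
These identities give (3.5). □

## C LOCAL ENERGY UNDER A GAUSSIAN

We prove Proposition 4.1. If $\|a\|_S=0$, then $\nabla\phi_a=0$. Otherwise normalize $\|a\|_S=1$, so that $|Ma|\le1$, and write $\phi=\phi_a$.

Partition the union of the balls into Borel cells $B_i$ contained in the respective balls. Let $\pi_i=\Pr(T\in B_i)$, and let $\mu_i=p_i\,dx$ be the law of $X$ given $T\in B_i$. Cells of mass zero are omitted in this appendix. Since
$$-\nabla^2\log p_i(x)=I-\operatorname{Cov}(T\mid X=x,\ T\in B_i)\succeq\tfrac34I,$$
(F1) gives (3.1) with $C_i=4/3$. In particular $H\le2N$.

### C.1 OSCILLATION OF THE POTENTIAL

For $\psi\in\mathcal V_\mu$, Cauchy–Schwarz gives $\int|\nabla\psi|\,d\gamma_t\le e^{\ell/2}\|\nabla\psi\|$. Let $A$ be a Borel set with $v=\gamma_t(A)>0$, and consider the functional
$$\psi\longmapsto\int_A(\psi-\gamma_t\psi)\,d\gamma_t.$$
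By (F2), its norm on $\mathcal V_\mu$ is at most $2e^{\ell/2}$. It is also bounded by $2v\|\psi\|_\infty$.

Let $u$ be its Riesz representative, and put $f=\phi-\gamma_t\phi$. By (2.1) and Lemma 3.2,
$$\Big|\int_Af\,d\gamma_t\Big|=|\langle Ma,\nabla u\rangle|\le12(q+1)Nv+2^{1-q}e^{\ell/2}.$$
With $q=\lceil\ell+\log_2(1/v)\rceil$, the right side is at most $CNv(\ell+\log(1/v))$. Taking $A=\{\pm f>y\}$ yields $\gamma_t(|f|>y)\le2\exp(\ell-y/(CN))$. Integrating this tail bound gives
$$\|f\|_{L^4(\gamma_t)}\le CN\ell. \tag{C.1}$$

### C.2 THE RELATIVE SCORE

Define
$$s(x)=\nabla\log(\gamma_t/p)(x)=t-\mathbb E[T\mid X=x].$$
Put $\omega_i=\pi_ip_i/p$ and $d_i=|t-c_i|$. Jensen's inequality gives $|s|^4\le\sum_i\omega_i(d_i+1/2)^4$.

Suppose $d_i\ge2$, and let $A_i$ be the half-space of points closer to $c_i$ than to $t$. One-dimensional Gaussian tails give $\gamma_t(A_i)\le e^{-d_i^2/8}$ and $\mu_i(A_i^c)\le e^{-d_i^2/32}$. Since $\omega_i^2p\le p_i$,
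$$\int\omega_i\,d\gamma_t\le\gamma_t(A_i)+e^{\ell/2}\mu_i(A_i^c)^{1/2}\le2e^{\ell/2-d_i^2/64}.$$

The cells with $d_i\ge16\sqrt\ell$ therefore contribute at most $CNe^{-3\ell/2}\le C$ to $\int|s|^4d\gamma_t$. The other cells contribute at most $C\ell^2$, because $\sum_i\omega_i=1$. Hence
$$\|s\|_{L^4(\gamma_t)}\le C\sqrt\ell. \tag{C.2}$$

### C.3 FROM OSCILLATION TO ENERGY

Let $\chi\in C_c^\infty$ with $0\le\chi\le1$. Testing (2.1) with $\chi^2f\gamma_t/p$ gives
$$\int(\nabla\phi-Ma)\cdot\big[\chi^2\nabla\phi+\chi f(2\nabla\chi+\chi s)\big]d\gamma_t=0.$$
Put $x=\|\chi\nabla\phi\|_{L^2(\gamma_t)}$ and $y=\|f(2\nabla\chi+\chi s)\|_{L^2(\gamma_t)}$. The identity implies $x^2\le x+(x+1)y$, and so $x\le2+y$.

Let $\chi\uparrow1$ with $\|\nabla\chi\|_\infty\to0$. By (C.1), (C.2), and Hölder's inequality, $\|\nabla\phi\|_{L^2(\gamma_t)}\le2+CN\ell^{3/2}$. This proves (4.1). □

### C.4 A BOUND AT EVERY LOCATION

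Direct computation gives
$$\gamma_t^2/\gamma_{t'}=e^{|t-t'|^2}\gamma_{2t-t'}. \tag{C.3}$$
Some cell has $\pi_i\ge1/N$. For that cell, (C.3) and convexity of $x\mapsto1/x$ give $\int\gamma_t^2/p\le N\exp((|t-c_i|+1/2)^2)$. Proposition 4.1 then yields, for every $t$,
$$\int|\nabla\phi_a|^2d\gamma_t\le CN^2\big(\log N+D^2+|t-c_1|^2\big)^3\|a\|_S^2. \tag{C.4}$$

## D COMPLETE PROOF OF THE SAMPLED CERTIFICATE

The matrices $W$, $G(\nu)$, and $G(\widehat\nu)$ vanish on $\ker S$. After restricting to $\operatorname{ran}S$ and whitening, we may assume $S=I_{P_0}$. In D.1–D.3, $a$ is a unit vector.

For a finite measure $\lambda$ on pairs $(t,w)$, write
$$\mathcal E_\lambda(a,\psi)=\iint\big(2wa\cdot\nabla\psi-|\nabla\psi|^2\big)\,d\gamma_t\,\lambda(dt,dw),\qquad a^TG(\lambda)a=\sup_\psi\mathcal E_\lambda(a,\psi).$$
Multiplying $\lambda$ by a positive constant does not change its potentials.

### D.1 REGULARIZATION

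Let $\nu_0$ be uniform on the $N$ pairs $(c_i,0)$, and put
$$\delta=(nND)^{-6},\qquad \nu'=\nu+\delta\nu_0,\qquad \widehat\nu'=\widehat\nu+\delta\nu_0.$$
Since $\mathcal E_{\nu_0}\le0$, we have $G(\nu')\preceq G(\nu)\preceq I$. In the other direction, insert the potential of $\nu$ into $\mathcal E_{\nu'}$. By (C.4), the loss is at most $C\delta N^5D^6\le C/n$. The same argument applies to $\widehat\nu$, which belongs to the same class. Thus
$$\|G(\nu')-G(\nu)\|_{\rm op}+\|G(\widehat\nu')-G(\widehat\nu)\|_{\rm op}\le C/n. \tag{D.1}$$

From now on, $\phi_a$ and $\widehat\phi_a$ are the potentials of $\nu'$ and $\widehat\nu'$. The first is deterministic. Both normalized output densities dominate $\delta\gamma_{c_i}/(2N)$ for every $i$. By (C.3), Proposition 4.1 applies with $\ell=C\Lambda$ at every $t$ within distance $3/2$ of a center. For these $t$,
$$\|\nabla\phi_a\|_{L^2(\gamma_t)},\ \|\nabla\widehat\phi_a\|_{L^2(\gamma_t)}\le\beta:=CN\Lambda^{3/2}, \tag{D.2}$$
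where we take $\beta\ge1$. In particular, each potential belongs to the energy space of the other measure.

Put $e=\widehat\phi_a-\phi_a$. Completing the square gives
$$a^T\big(G(\widehat\nu')-G(\nu')\big)a=(\mathcal E_{\widehat\nu}-\mathcal E_\nu)(a,\phi_a)+Q,\qquad Q=\iint|\nabla e|^2d\gamma_t\,d\widehat\nu'. \tag{D.3}$$
Testing both Poisson equations with $e$ shows that $Q=\sum_iQ_i$, where
$$Q_i=\int_{\{t\in B_i\}}\int(wa-\nabla\phi_a)\cdot\nabla e\,d\gamma_t\,d(\widehat\nu-\nu). \tag{D.4}$$

### D.2 THREE CONCENTRATION ESTIMATES

We apply (F3) a total of $1+N+n$ times, each with $y=C\Lambda$. The resulting estimates hold together with probability at least $1-\alpha$, on an event that does not depend on $a$.

*The linear term.* Define symmetric matrices $A(t)$ and $B(t,w)$ by
$$a^TAa=\int|\nabla\phi_a|^2d\gamma_t,\qquad a^TBa=2\int wa\cdot\nabla\phi_a\,d\gamma_t.$$
Then $0\preceq A\preceq\beta^2I$, $\|B\|_{\rm op}\le2\beta$, and $\mathbb EA\preceq G(\nu')\preceq I$. For $Y=B-A$, it follows that $\|Y\|_{\rm op}\le3\beta^2$ and $\mathbb EY^2\preceq2\mathbb EB^2+2\mathbb EA^2\preceq10\beta^2I$. Hence
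$$|(\mathcal E_{\widehat\nu}-\mathcal E_\nu)(a,\phi_a)|\le C\big(\beta\sqrt{\Lambda/n}+\beta^2\Lambda/n\big). \tag{D.5}$$

*Cell masses.* Let $\pi_i$ and $\widehat\pi_i$ be the masses of $\{t\in B_i\}$ under $\nu$ and $\widehat\nu$. For every $i$,
$$|\widehat\pi_i-\pi_i|\le C\big(\sqrt{\pi_i\Lambda/n}+\Lambda/n\big). \tag{D.6}$$

*Cell fluxes.* Fix a sample index $j$, condition on that sample, and let $B_i$ be the cell containing $T_j$. Define a linear map into $L^2(\gamma_{T_j};\mathbb R^d)$ by
$$F_j(t,w)a=\mathbf 1_{\{t\in B_i\}}(wa-\nabla\phi_a)\,\gamma_t/\gamma_{T_j}.$$
For $t\in B_i$ we have $|t-T_j|\le1$ and $|2t-T_j-c_i|\le3/2$. Thus (C.3) and (D.2) give $\|F_j(t,w)\|_{\rm op}\le C\beta\mathbf 1_{\{t\in B_i\}}$.

Apply (F3) to the other $n-1$ samples, with $v=C\beta^2\pi_i$. Sample $j$ itself contributes at most $C\beta/n$ to the centered average. Therefore, for every $j$,
$$\Big\|\int F_j\,d(\widehat\nu-\nu)\Big\|_{\rm op}\le C\beta\big(\sqrt{\pi_i\Lambda/n}+\Lambda/n\big). \tag{D.7}$$

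### D.3 THE QUADRATIC TERM

Call a cell heavy if $\pi_i\ge C_1\Lambda/n$. Choose $C_1$ so that (D.6) forces $\widehat\pi_i\ge\pi_i/2$ on heavy cells.

On every other cell, $\pi_i+\widehat\pi_i\le C\Lambda/n$. Hence (D.2) and (D.4) give $|Q_i|\le C\beta^2\Lambda/n$ there.

For a heavy cell, put
$$I_i=\frac1n\sum_{j:\,T_j\in B_i}\int|\nabla e|^2d\gamma_{T_j}.$$
These quantities sum to at most $Q$. Some sample $j$ in the cell satisfies $\int|\nabla e|^2d\gamma_{T_j}\le I_i/\widehat\pi_i\le2I_i/\pi_i$. Since (D.7) holds for all $j$, it holds for this one, and
$$|Q_i|=\left|\Big\langle\int F_ja\,d(\widehat\nu-\nu),\nabla e\Big\rangle_{L^2(\gamma_{T_j})}\right|\le C\beta\sqrt{\Lambda I_i/n}.$$

Summing over cells and using Cauchy–Schwarz gives
$$Q\le C\beta\sqrt{N\Lambda Q/n}+CN\beta^2\Lambda/n.$$
Thus $Q\le CN\beta^2\Lambda/n\le CN^3\Lambda^4/n$. Together with (D.1), (D.3), and (D.5), this proves Theorem 4.2. □

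### D.4 UNBOUNDED LATENT VARIABLES

Suppose that the conditional law $\nu_A$ of $(T,W)$ on an event $A$ belongs to $\mathcal C(N,D,S)$. Then
$$\big|a^T\big(G(\nu)-\Pr(A)G(\nu_A)\big)a\big|\le\mathbb E\,\mathbf 1_{A^c}\Big[|Wa|^2+CN^2\big(\log N+D^2+|T-c_1|^2\big)^3\|a\|_S^2\Big].$$
For the upper bound, use $2x\cdot y-|y|^2\le|x|^2$ on $A^c$. For the lower bound, insert the potential of $\nu_A$, use $2x\cdot y-|y|^2\ge-|x|^2-2|y|^2$ on $A^c$, and apply (C.4).

For example, let $T_\theta$ be $\kappa$-Lipschitz in a standard Gaussian variable $Z\in\mathbb R^k$, and let $W$ grow polynomially. The event $A=\{|Z|\le\rho\}$ gives $N\le(1+4\kappa\rho/\sigma)^k$, and the error above is a polynomial in $\rho$ times $e^{-\rho^2/2}$. The exponent of the sample cost is then set by the latent dimension.

## E COMPLETE PROOF OF THE LOWER BOUND

Throughout, $\rho$ is large in terms of $d_0$, and the construction lies in $\mathbb R^{d_0}$. Set
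$$h=\lceil\log_2N\rceil+4,\qquad b=C_0\sqrt{\log\rho},\qquad \Delta=h^2b,$$
where $C_0$ is chosen below. Let $m$ be the largest multiple of four not exceeding $\rho/(2\sqrt{d_0}\Delta)$, and put $k=m^{d_0}$. Then $\Delta\asymp(\log\rho)^{5/2}$ and $k\asymp N/\Delta^{d_0}$.

### E.1 A FOLDED PATH WITH RUNGS

Take the grid $\{0,\dots,m+1\}\times\{0,\dots,m-1\}^{d_0-1}$, scaled by $\Delta$. It lies in the ball of radius $\rho$. A *row* consists of columns $1,\dots,m$ along the first axis.

In a plane spanned by the first two axes, pair rows $2i$ and $2i+1$. Two lanes start in column 1 of rows 0 and 1. They run side by side through the successive pairs, reversing direction after each pair. At a turn, the lane in row $2i+1$ steps directly to row $2i+2$. The lane in row $2i$ goes around it to row $2i+3$, through the spare column $0$ or $m+1$.

If $d_0>2$, order the planes along a Hamiltonian path of $\{0,\dots,m-1\}^{d_0-2}$. At the end of a plane, both lanes step into the next plane and retrace the pattern backwards. The two lanes are disjoint. Joining their starting vertices gives a simple path $\Gamma$, which we orient.

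There are $k/m$ rows. We distinguish three kinds of edges.

- The *straight* edges are the first $m-2$ edges of each row, in the orientation of $\Gamma$. There are at most $k$ of them.
- The *turning* edges are the other edges of $\Gamma$. There are at most $6k/m$ of them.
- The *rungs* are the $m$ grid edges joining the two rows of a pair, taken over the later half of the pairs visited by the lanes. There are $J=k/4$ of them, and none belongs to $\Gamma$.

Each rung closes a cycle with $\Gamma$. That cycle contains both rows of every pair in the earlier half, and hence at least $k/4$ straight edges.

Divide every edge into $h^2$ segments of length $b$. A *pattern* marks some rung segments as removed. A rung is *intact* if none of its segments is removed, and *broken* otherwise. Given a pattern and $\kappa\in(0,1]$, define $\nu$ as follows.

- With probability $\kappa/m^2$, $T$ is uniform on the turning edges and $W=0$.
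- With probability $\kappa/k^2$, $T$ is uniform on the rungs and $W=0$. A point falling in a removed segment is moved to the first vertex of $\Gamma$.
- Otherwise, $T$ is uniform on the straight edges and $W$ is the unit tangent of $\Gamma$.

### E.2 VARIATIONAL BOUNDS

**Lemma E.1.** *For a suitable $C_0$, the following hold.*

*(a) Every pattern, and every mixture of patterns with the same $\kappa$, has $G\ge1-C\kappa\Delta^2-N^{-2}$.*

*(b) If every rung is broken, then $G\ge1-C\kappa\Delta^2/m^2-N^{-2}$.*

*(c) If a fraction at least $u>0$ of the rungs is intact, then $G\le1-cu\kappa$.*

*Proof.* For a vertex $v$ of $\Gamma$, let $s_v$ be its arclength position and $\tau_v$ its outgoing unit tangent, with $\tau_v=0$ at the last vertex. Put $\psi_v(x)=s_v+\tau_v\cdot(x-v)$. On a straight edge $[v,v']$ we have $\psi_v=\psi_{v'}$.

On each edge $[v,v']$ choose one segment, taking a removed one if there is one. Let $\zeta$ be the function of the coordinate along the edge that is $0$ before the middle third of that segment, $1$ after it, and linear in between. Within sup-distance $b/4$ of the edge, set
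$$\psi=(1-\zeta)\psi_v+\zeta\psi_{v'}.$$
Neighborhoods of distinct edges meet only within sup-distance $b/4$ of a common vertex $v$, where both definitions equal $\psi_v$. So $\psi$ is well defined.

Multiply $\psi$ by a $C$-Lipschitz cutoff that equals one on the $b/8$-neighborhood of the edges and zero outside the $b/4$-neighborhood. Extend it to $\mathbb R^d$ as a function of the first $d_0$ coordinates. Then $|\nabla\psi|\le Ck\Delta$ almost everywhere.

Suppose the first $d_0$ coordinates of $\xi$ are smaller than $b/8$ in absolute value. Then:

- $\nabla\psi(X)=W$ if $T$ lies on a straight edge;
- $|\nabla\psi(X)|\le C\Delta$ if $T$ lies on a turning edge;
- $|\nabla\psi(X)|\le1$ if $T$ is the first vertex or lies on a retained segment of a broken rung.

The complementary event contributes at most $Ck^2\Delta^2e^{-b^2/128}$ to $\mathbb E|W-\nabla\psi(X)|^2$. We choose $C_0$ to make this at most $N^{-2}$. By (2.2),
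$$G\ge\mathbb E|W|^2-\mathbb E|W-\nabla\psi(X)|^2,$$
which gives (b). Using only $|\nabla\psi|\le Ck\Delta$ on the rung mass gives (a). That estimate holds with one fixed $\psi$ for all patterns, so it passes to mixtures.

For (c), send a unit current around the cycle of each intact rung, in the direction of $\Gamma$, and average these currents. Write the resulting vector measure as $V$ times the law of $T$. Gradients integrate to zero around closed curves, so $\mathbb E[V(T)\cdot\nabla\psi(T+\xi)]=0$ for all $\psi\in C_c^\infty$. By (2.2),
$$G\le\min_y\mathbb E|W-yV|^2\le1-\frac{(\mathbb E\,W\cdot V)^2}{\mathbb E|V|^2}.$$

Each cycle contains at least $k/4$ straight edges, so $\mathbb E\,W\cdot V\ge k\Delta/4$. The quantity $\mathbb E|V|^2$ is the integral along the edges of the squared current divided by the linear density of $T$. The current is at most one on $\Gamma$, and it is shared equally among the intact rungs. The straight edges, turning edges, and rungs therefore contribute at most
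$$2k^2\Delta^2,\qquad 36k^2\Delta^2/\kappa,\qquad k^2\Delta^2/(u\kappa),$$
respectively. Hence $\mathbb E|V|^2\le39k^2\Delta^2/(u\kappa)$, which proves (c). □

Fix $\kappa_0=c_0/\Delta^2$, with $c_0$ small enough that (a) gives $G\ge1/2$ for all $\kappa\le\kappa_0$. We always have $G\le\mathbb E|W|^2\le1$.

### E.3 THE TERM $N/\sqrt n$

Take $\kappa=\kappa_0$. Let $\nu^0$ have all rung segments removed, and let $\nu^1$ have none removed. Since $\Delta/m\to0$, Lemma E.1 gives $G(\nu^0)-G(\nu^1)\ge c\kappa_0$.

Interpolate by $\nu_\vartheta=\cos^2\vartheta\,\nu^0+\sin^2\vartheta\,\nu^1$ for $0\le\vartheta\le\pi/2$. These laws differ only in how a mass $\kappa_0/k^2\le k^{-2}$ is divided between an atom and the rungs. Therefore
$$\int\big(\sqrt{d\nu_\vartheta}-\sqrt{d\nu_{\vartheta'}}\big)^2\le(\vartheta-\vartheta')^2/k^2.$$

Divide $[0,\pi/2]$ into $\lceil2\pi\sqrt n/k\rceil$ equal intervals. By (F4), the samples at adjacent endpoints have total variation distance at most $1/4$. For some adjacent pair, the values of $G$ differ by at least
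$$c\kappa_0\min\{1,k/\sqrt n\}\ge c\Delta^{-d_0-2}\min\{1,N/\sqrt n\}. \tag{E.1}$$
By (F4), under one of these two laws the estimator errs by at least half this amount with probability at least $3/8$.

### E.4 THE TERM $N^3/n$

We may assume $n\le N^4$, since otherwise $N^3/n\le N/\sqrt n$. Take $\kappa=\min\{\kappa_0,k^2J/n\}$. Each rung is then selected with probability at most $1/n$, and
$$\kappa\ge c\Delta^{-3d_0}\min\{1,N^3/n\}\ge c\Delta^{-3d_0}/N.$$

We define two priors on patterns, called even and odd. Independently for each rung, draw $I\sim\operatorname{Bin}(2h,1/2)-h$, conditioned on the stated parity. Remove a uniformly random set of $I^2$ of the rung's $h^2$ segments.

Each parity has probability $1/2$. For every polynomial $f$ of degree less than $h$,
$$\sum_{i=-h}^h(-1)^i\binom{2h}{h+i}f(i^2)=0,$$
because the sum is a finite difference of order $2h$ of a polynomial of lower degree. Given $I$, the probability of a prescribed configuration on $j$ segments is a polynomial of degree at most $j$ in $I^2$. Thus any set of fewer than $h$ segments of a rung has the same joint law under both priors.

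Generate each sample by first choosing a label: straight, turning, or a particular rung segment. The labels are independent of the pattern. Given the labels, the sample depends on the pattern only through the selected segments. If no rung is selected $h$ or more times, its conditional law is therefore the same under both priors. The total variation distance between the two laws of the sample is consequently at most
$$J\binom nh n^{-h}\le J/h!\le1/8.$$

Under the odd prior, every rung is broken. Under the even prior, the rungs are independently intact with probability $2\cdot4^{-h}\binom{2h}h\ge h^{-1/2}$. By Chebyshev's inequality, with probability at least $7/8$ the intact fraction is at least $1/(2\sqrt h)$. On that event, Lemma E.1 separates the values of $G$ under the two priors by at least
$$\frac{c\kappa}{\sqrt h}-\frac{C\kappa\Delta^2}{m^2}-N^{-2}\ \ge\ \frac{c'}{\sqrt h\,\Delta^{3d_0}}\min\{1,N^3/n\}. \tag{E.2}$$

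Threshold the estimator at the middle of this gap. By (F4), the two testing errors sum to at least $7/8$. After discarding the exceptional event of probability at most $1/8$, the probabilities of an estimation error of at least half the gap sum to at least $3/4$. Some fixed pattern therefore produces such an error with probability at least $3/8$.

Finally, both $\Delta^{d_0+2}$ and $\sqrt h\,\Delta^{3d_0}$ are at most $C(\log\rho)^{8d_0}$. Taking the larger of (E.1) and (E.2) proves Theorem 5.1. □
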